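\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}_{\mathbb{Q}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hr}{\hat{\rho}}
\newcommand{\hf}{\hat{f}}
\newcommand{\bb}{\bar{\beta}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{assumption}{Assumption}
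\newtheorem{rmk}{Remark}[section]

\begin{document}

\title{Minimax rates for well-specified covariate shift adaptation\\ with black-box pilot estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly-robust (DR) covariate shift adaptation combines labeled source data and unlabeled target data with pilot estimates of the density ratio and the regression function. For bounded, well-specified regression with $n$ samples from each domain, Lee and Ma \cite{LM} bounded the excess target risk of the DR estimator by $O(ab+Cr)$. Here $a$ and $b$ bound the $L^2$-errors of the two pilots, $C$ bounds the density ratio pilot, and $r\ge n^{-1/2}$ bounds the Rademacher complexity of the model class in both domains.

This paper determines the best guarantee that can be stated in these terms. For known bounds with $C\ge2$, and in the worst case over model classes and pilots, the minimax expected excess risk is of order
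\[
\min\Big\{1,\ \min\{Cb^2,\sqrt{C}\,r\}+a\min\{b,\sqrt r\}\Big\}.
\]
Our results are three-fold. (i) We prove this rate with no logarithmic gap, together with its extension to unequal sample sizes, unequal complexities and proper estimators. (ii) We show that withholding either pilot, or the target sample, can cost a power of $n$ when $C$ grows with $n$. (iii) We show that the worst-case risk of the DR estimator itself is of order $\min\{1,ab+Cr\}$, so the improvement requires different estimators.
\end{abstract}

\section{Introduction}

Under \emph{covariate shift} \cite{Shi}, a predictor is trained on one population and evaluated on another that has the same regression function. The classical correction reweights the training loss by the density ratio of the covariates, which must itself be estimated. The \emph{doubly-robust (DR) estimator} of Kato, Matsui and Inokuchi \cite{KMI} adds a pilot regression estimate to reduce the effect of errors in these weights.

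Lee and Ma \cite{LM} gave a finite-sample analysis that treats both pilots as black boxes. Their Theorem~4.1 bounds the excess target risk by the product of the pilot errors, plus the source and target Rademacher complexities of the model class, plus terms of parametric order. The source complexity is multiplied by a uniform bound $C$ on the density ratio pilot.

For functionals such as the average treatment effect, a product of pilot errors is known to be optimal \cite{JS}. That lower bound perturbs the regression function by many independent signs. It does not carry over to the setting of \cite{LM}, where the regression function lies in a known class of small complexity. In that setting, least squares on the source data is already consistent. It is therefore unclear whether the product term is needed, and even whether the pilots are of any use. Our contributions answer both questions for bounded responses and squared loss, in the worst case over classes with given Rademacher complexities of at least parametric order.
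\begin{enumerate}[label=(\roman*)]
\item \textbf{The minimax rate.} Theorem~\ref{thm:main} gives the minimax risk up to universal constants, jointly in the two pilot errors, the bound $C$, the two complexities and the two sample sizes. The product term is unavoidable until the regression pilot error reaches an explicit threshold, where it saturates. With equal sample sizes, $C$ times the source complexity can be replaced by $\sqrt C$ times the target complexity.
\item \textbf{The value of each input.} Theorem~\ref{thm:value} gives the minimax rate when either pilot is withheld, and a lower bound when the target sample is withheld. In one regime the optimal rate is $n^{-3/8}$, and removing any one of these three inputs makes it $n^{-1/3}$.
\item \textbf{Limits of the DR estimator.} With equal sample sizes and complexities, the bound of \cite{LM} is sharp for the DR estimator (Proposition~\ref{prop:dr}). In the regime just mentioned, its worst-case rate is $n^{-1/4}$.
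\end{enumerate}
Section~\ref{sec:dr} also records an elementary counterexample to the pilot-independent parametric rate stated in \cite[Theorem~5.1]{LM}.

\subsection{Related works}

\paragraph{Covariate shift}
Learning bounds for importance weighting appear in \cite{CMM}. For kernel classes and ratios bounded by $C$, Ma, Pathak and Wainwright \cite{MPW} show that the effective sample size is $n/C$, that ridge regression attains the optimal rate without weights, and that norm-constrained least squares need not. Wang \cite{Wang} tunes the ridge penalty with unlabeled target data. Our $\sqrt C$ term, and the hypercube argument for its necessity, reflect the same effective sample size. Source-only maximum likelihood is optimal in regular well-specified parametric models \cite{Ge}. Theorem~\ref{thm:value} shows that weights cannot be dispensed with for general classes. Yamamoto and Wainwright \cite{YW} avoid explicit weights through an auxiliary class that must approximate a ratio-dependent offset. Ben-David and Urner prove that adaptation with unknown weights can be hard \cite{BU12} and that proper learning can require target data \cite{BU14}.

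\paragraph{Doubly-robust estimation and balancing}
The DR risk comes from \cite{KMI}; see \cite{FS} for learning with nuisance components in general. To our knowledge, \cite{LM} gives the best previous bound in the present setting, and no matching lower bound was known. Our estimators build on two existing ideas. One is to learn over a cover built from the covariate distribution or from unlabeled data \cite{BI,BK}. The other is to choose weights that balance a function class \cite{MMR,HW}. In particular, editing black-box weights under an $L^2$ penalty and adversarial moment conditions is the principle behind the method of Gu \cite{Gu}. What is specific here is a balancing criterion that is controlled by the target complexity alone.

\paragraph{Structure-agnostic estimation}
Lower bounds over neighborhoods of pilot estimates were developed in \cite{BKW,JS}. Recent work on the partially linear model \cite{GYCF,Gu,HS} takes a further supremum over function classes with a given complexity budget, and we use the same type of minimax risk. For that scalar problem, \cite{GYCF,Gu} remove cross terms between an approximation error and a stochastic error. The analogous term $a\sqrt r$ cannot be removed in our problem. The constructions that show this use the classical limited independence of random polynomials \cite{Jof}.

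\section{Problem formulation}

Let $\PP$ and $\QQ$ be the source and target laws of $(X,Y)\in\XX\times\mathbb R$, with covariate marginals $\PP_X$ and $\QQ_X$. Let $\cF$ be a known class of functions on $\XX$.

\begin{assumption}[Covariate shift model]\label{as:shift}
The laws $\PP$ and $\QQ$ have a common regression function $f^*$, and the density ratio $\rho^*=\mathrm d\QQ_X/\mathrm d\PP_X$ exists.
\end{assumption}

\paragraph{Observational data.}
We observe $n$ i.i.d.\ pairs $(X_i,Y_i)\sim\PP$ and, independently, $m$ i.i.d.\ covariates $Z_j\sim\QQ_X$. Their empirical measures are $\PP_n$ and $\QQ_m$. We write $\mu h=\int h\,\mathrm d\mu$ and $\|h\|_\mu^2=\mu h^2$. We are also given pilot estimates $\hr$ of $\rho^*$ and $\hf_0$ of $f^*$, which are treated as fixed functions.

\paragraph{Excess risk.}
The excess target risk under squared loss is $\cE(f)=\|f-f^*\|_\QQ^2$. An estimator is \emph{proper} if it takes values in $\cF$.

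\paragraph{Rademacher complexity.}
For i.i.d.\ $V_i\sim\mu$ and independent uniform signs $\sigma_i$, let
\[
\cR_k^\mu(\mathcal A)=\EE\sup_{h\in\mathcal A}\Big|\frac1k\sum_{i=1}^k\sigma_ih(V_i)\Big|,\qquad \cF^*=\{f-f^*:f\in\cF\}.
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. As usual, we take suprema to be measurable and empirical minimizers to exist.

\section{Covariate shift adaptation on a target net}\label{sec:est}

Up to a term that does not depend on $f$, the DR empirical risk is
\begin{equation}\label{eq:dr}
\widehat{\cR}_{\mathsf{DR}}(f)=\QQ_m(f-\hf_0)^2-2\,\PP_n\big[\hr\,(Y-\hf_0)f\big],
\end{equation}
and the DR estimator $\hf_{\mathsf{DR}}$ minimizes it over $\cF$. The source term is linear in $f$. It therefore rewards a function for fitting the noise at heavily weighted source points, even when the target sample cannot see the change. We prevent this by reducing $\cF$ to a finite set before looking at the source sample.

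\paragraph{The target net.}
Fix $\ell\ge1$ and let $N=\lceil e^\ell\rceil$, so that $\ell\le\log N\le2\ell$. Start from any $g_1\in\cF$. Given $g_1,\dots,g_j$, choose $g_{j+1}\in\cF$ whose $\|\cdot\|_{\QQ_m}$-distance to $\{g_1,\dots,g_j\}$ is at least half the supremum of that distance over $\cF$. Put $\cG=\{g_1,\dots,g_N\}$, and let $\Pi f$ be a point of $\cG$ nearest to $f$ in $\|\cdot\|_{\QQ_m}$. The \emph{net DR estimator} is
\[
\hf_{\mathsf{net}}\in\argmin_{g\in\cG}\widehat{\cR}_{\mathsf{DR}}(g).
\]

\paragraph{Balanced weights.}
When the regression pilot is poor, we discard it and repair the weights. Fix $\kappa>0$. For $w\in[0,C+\kappa]^n$, write $\PP_n[wh]=n^{-1}\sum_iw_ih(X_i,Y_i)$ and define
\begin{align*}
J_1(w)&=\kappa^{-1}\,\PP_n(w-\hr)^2,\\
J_2(w)&=\max_{g,g'\in\cG}\big\{\QQ_m(g-g')^2-2\,\PP_n[w(g-g')^2]\big\},\\
J_3(w)&=\sup_{f\in\cF}\PP_n\big[(w\wedge\kappa)(f-\Pi f)^2\big].
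\end{align*}
All three are nonnegative. Let $\hat w$ minimize $J=J_1+J_2+J_3$. The \emph{balanced estimator} is
\[
\hf_{\mathsf{bal}}\in\argmin_{g\in\cG}\PP_n\big[\hat w\,(Y-g)^2\big].
\]
The term $J_2$ requires the weighted source sample to separate the points of the net. The term $J_3$ keeps weight away from source points at which the net approximates $\cF$ badly. Only the part of each weight below $\kappa$ enters $J_3$; the rest is controlled through $J_1$.

We also use source least squares, $\hf_{\mathsf{LS}}\in\argmin_{f\in\cF}\PP_n(Y-f)^2$, and the projected pilot, $\hf_{\mathsf{proj}}\in\argmin_{f\in\cF}\QQ_m(f-\hf_0)^2$.

\section{Structure-agnostic minimax rates for covariate shift adaptation}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Bounded, well-specified model]\label{as:model}
We have $f^*\in\cF$, every $f\in\cF$ takes values in $[-1,1]$, and $|Y|\le1$ almost surely under $\PP$ and $\QQ$.
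\end{assumption}

\begin{assumption}[Budgets]\label{as:budget}
The pilots satisfy $0\le\hr\le C$ and $|\hf_0|\le1$, and
\[
\|\hr-\rho^*\|_\PP\le a,\qquad\|\hf_0-f^*\|_\PP\le b,\qquad\cR_n^{\PP_X}(\cF^*)\le r,\qquad\cR_m^{\QQ_X}(\cF^*)\le s,
\]
where
\begin{equation}\label{eq:range}
C\ge2,\qquad a\ge0,\qquad0\le b\le1,\qquad n^{-1/2}\le r\le1,\qquad m^{-1/2}\le s\le1.
\end{equation}
\end{assumption}

\begin{rmk}
These are Assumptions 1--4 of \cite{LM}, with a name given to each quantity in their bound. Clipping $\hf_0$ to $[-1,1]$ can only reduce its error. The lower limits on $r$ and $s$ correspond to the terms of order $n^{-1/2}$ and $m^{-1/2}$ in that bound. The true ratio $\rho^*$ may be unbounded.
\end{rmk}

\begin{defi}[Minimax risk]
For given $(n,m,C,a,b,r,s)$, let
\[
\MM=\sup_{\XX,\cF,\hr,\hf_0}\ \inf_{\hf}\ \sup_{\PP,\QQ}\ \EE\,\cE(\hf),
\]
where the inner supremum is over pairs satisfying Assumptions \ref{as:shift}--\ref{as:budget}. The estimator may use the class, the pilots, the budgets and both samples. We write $\MM_{\mathsf{prop}}$ when it must also be proper.
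\end{defi}

\subsection{Matching upper and lower bounds}

The rate is expressed through
\begin{equation}\label{eq:notation}
t=\frac{ms}{n},\qquad D=s\sqrt{\frac{Cm}{n}},\qquad\beta=\min\{b,\sqrt r\},\qquad\bb=\min\{b,\sqrt r,\sqrt t\}.
\end{equation}

\begin{thm}[Minimax rate]\label{thm:main}
For all $n,m\ge1$ and all budgets satisfying \eqref{eq:range},
\[
\MM\asymp\Psi:=\min\big\{1,\ \ C\beta^2+a\beta,\ \ s+D+a\bb\big\},
\qquad
\MM_{\mathsf{prop}}\asymp\Psi+\min\{s,\ Cr+a\sqrt r\}.
\]
\end{thm}

The proof is given in Appendix~\ref{app:main}. When $m=n$ and $s=r$, the theorem reads
\begin{equation}\label{eq:simple}
\MM\asymp\min\Big\{1,\ \min\{Cb^2,\sqrt C\,r\}+a\min\{b,\sqrt r\}\Big\},\qquad\MM_{\mathsf{prop}}\asymp\MM+r.
\end{equation}
In the same case, integrating the tail bound of \cite[Theorem~4.1]{LM} gives
\begin{equation}\label{eq:LM}
\EE\,\cE(\hf_{\mathsf{DR}})\lesssim ab+Cr.
\end{equation}
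The comparison has three implications.
\begin{enumerate}[label=(I\arabic*)]
\item \textbf{The product is necessary up to a threshold.} If $b\le\sqrt r$, no estimator improves on $\min\{1,ab\}$, although the model is well specified. For larger $b$, the term saturates at $a\sqrt r$. For instance, with $C=2$ and $a=b=1$, complexities of order $n^{-1/2}$ in both domains guarantee only the rate $n^{-1/4}$.
\item \textbf{The source complexity can be dropped.} The bound $s+D+a\min\{b,\sqrt t\}$ does not involve $r$. For $m=n$ it replaces $Cr$ by $\sqrt C\,s$.
\item \textbf{Weights matter only for large $C$.} If $C$ is bounded, the rate $\MM$ in \eqref{eq:simple} is attained by $\hf_0$ or by $\hf_{\mathsf{LS}}$. Neither uses $\hr$ or the target sample.
\end{enumerate}

Theorem~\ref{thm:main} follows from the next two propositions.

\begin{prop}[Upper bounds]\label{prop:upper}
Under Assumptions \ref{as:shift}--\ref{as:budget}, for all $\ell\ge1$ and $\kappa>0$:
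\begin{enumerate}[label=\textup{(\roman*)}]
\item $\cE(\hf_0)\le Cb^2+2ab$ and $\EE\,\cE(\hf_{\mathsf{proj}})\lesssim s+Cb^2+ab$;
\item $\EE\,\cE(\hf_{\mathsf{LS}})\lesssim Cr+a\sqrt r$;
\item $\EE\,\cE(\hf_{\mathsf{net}})\lesssim s+ms^2/\ell+C\ell/n+a\sqrt{\ell/n}+ab$;
\item $\EE\,\cE(\hf_{\mathsf{bal}})\lesssim s+ms^2/\ell+(C+\kappa)\ell/n+a^2/\kappa+\kappa\min\{r,t\}$.
\end{enumerate}
If $\kappa\ge C$, then \textup{(iv)} also holds with $J_1$ omitted from $J$, in which case the estimator uses neither pilot.
\end{prop}

\begin{prop}[Lower bounds]\label{prop:lower}
Under \eqref{eq:range}, we have $\MM\gtrsim\max\{L_1,L_2,L_3\}$, where
\[
L_1=\min\{s,\ C\beta^2+a\beta\},\qquad L_2=\min\{1,\ C\beta^2,\ D\},\qquad L_3=\min\{1,\ a\bb\}.
\]
These bounds hold with finite $\XX$ and $\cF$, with $\hf_0\equiv0$, and even if $\QQ_X$ is known. The bound $L_3$ holds with noiseless labels. Moreover, $\MM_{\mathsf{prop}}\gtrsim\min\{s,\ Cr+a\sqrt r\}$.
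\end{prop}

The product term comes from $L_3$. In its construction, the target risk depends essentially on a single unknown sign. Half of the relevant source points carry that sign. The other half carry the opposite sign and lie on the graph of a random polynomial, which has negligible target mass. Too few of them are observed to tell the two halves apart. On the other hand, no graph can pass through many target points, so the target complexity stays small.

\subsection{The value of each input, with an illustration}

Let $\MM_{-f}$ and $\MM_{-\rho}$ be the minimax risks when $\hf_0$, respectively $\hr$, is hidden from the estimator. Formally, the supremum over that pilot is moved inside the infimum. Let $\MM_{-Z}$ be the minimax risk when the target sample is hidden. In all three cases, Assumption~\ref{as:budget} remains in force and the budgets remain known.

\begin{thm}[Withholding one input]\label{thm:value}
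Under \eqref{eq:range},
\[
\MM_{-f}\asymp\Psi\big|_{b=1},\qquad
\MM_{-\rho}\asymp\Psi+\min\{1,C\bb^2\},\qquad
\MM_{-Z}\gtrsim\Psi+\min\{1,C\bb^2\}.
\]
The last bound is attained, up to a constant, whenever $\beta\le\sqrt t$.
\end{thm}

The proof is given in Appendix~\ref{app:value}. As an illustration, take $m=n\ge16$ and
\[
r=s=n^{-1/2},\qquad C=n^{1/4},\qquad a=n^{-1/12},\qquad b=n^{-7/24}.
\]
Then $D=ab=n^{-3/8}$ and $Cb^2=a\sqrt r=n^{-1/3}$. Theorems \ref{thm:main} and \ref{thm:value} and Proposition~\ref{prop:dr} below give the following exact orders.
\begin{center}
\begin{tabular}{lc}
\hline
Procedure & Worst-case excess risk\\
\hline
Best estimator using all inputs (attained by $\hf_{\mathsf{net}}$) & $n^{-3/8}$\\
Best estimator without the regression pilot & $n^{-1/3}$\\
Best estimator without the density ratio pilot & $n^{-1/3}$\\
Best estimator without the target sample & $n^{-1/3}$\\
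DR estimator over the whole class $\cF$ & $n^{-1/4}$\\
\hline
\end{tabular}
\end{center}
Thus an optimal procedure needs every ingredient of the DR risk, even though the model is well specified.

\section{Lower bounds for the DR estimator}\label{sec:dr}

The gap between \eqref{eq:simple} and \eqref{eq:LM} cannot be closed by a sharper analysis of $\hf_{\mathsf{DR}}$.

\begin{prop}[Worst-case risk of the DR estimator]\label{prop:dr}
Let $m=n$ and $s=r$. The supremum of $\EE\,\cE(\hf_{\mathsf{DR}})$ over all instances satisfying Assumptions \ref{as:shift}--\ref{as:budget} is of order $\min\{1,ab+Cr\}$. A risk of order $\min\{1,Cr\}$ occurs even when both pilots are exact.
\end{prop}

The proof is given in Appendix~\ref{app:dr}.

\paragraph{Parametric models.}
Theorem~5.1 of \cite{LM} states that, in smooth well-specified models whose DR risk has a unique local minimum, $\hf_{\mathsf{DR}}$ has risk $O(1/n+1/m)$ whatever the accuracy of the pilots. That statement needs an additional bias term.

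To see this, take $f(x;\theta)=\theta\in[-1,1]$, $\PP=\QQ$ and $Y\equiv0$. Let $\hr\equiv1-a$ and $\hf_0\equiv b$ for fixed $a,b\in(0,1)$. The DR risk is a strictly convex quadratic in $\theta$ for every data set, and both Fisher informations equal $2$, so Assumptions 1--6 of \cite{LM} hold. By \eqref{eq:dr}, the estimator minimizes $(\theta-b)^2+2(1-a)b\theta$. Hence $\hat\theta=ab$, and the excess risk is $(ab)^2$ for all $n$ and $m$. In \cite[Appendix~D.1]{LM}, the term arising from the nonzero mean of the gradient is cancelled between two expansions in which it is evaluated at different points. None of our results uses that theorem.

\section{Discussion}

We have found the optimal form, up to constants, of a learning bound for well-specified covariate shift in terms of pilot errors and Rademacher complexities. The product of pilot errors is a real obstruction, but only while the regression pilot is more accurate than the threshold set by the model class. Restricting the DR risk to a target net gives the optimal dependence on the size of the weights.

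Three limitations should be noted. First, the lower bounds are worst-case over classes, and a particular class, such as a kernel ball or a class of norm-bounded networks, may admit faster rates. Second, the choice among our estimators and their tuning use the budgets; we do not prove adaptation to unknown pilot errors. Third, the net can be exponentially large, and we make no claim of computational efficiency.

\begin{thebibliography}{99}
\small
\bibitem{BKW} S. Balakrishnan, E. H. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\bibitem{BU12} S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. \emph{ALT}, 2012.
\bibitem{BU14} S. Ben-David and R. Urner. Domain adaptation---can quantity compensate for quality? \emph{Ann. Math. Artif. Intell.}, 2014.
\bibitem{BI} G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. \emph{Theoret. Comput. Sci.}, 1991.
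\bibitem{BK} K. L. Buescher and P. R. Kumar. Learning by canonical smooth estimation, I. \emph{IEEE Trans. Automat. Control}, 1996.
\bibitem{CMM} C. Cortes, Y. Mansour and M. Mohri. Learning bounds for importance weighting. \emph{NeurIPS}, 2010.
\bibitem{FS} D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. \emph{Ann. Statist.}, 2023.
\bibitem{Ge} J. Ge, S. Tang, J. Fan, C. Ma and C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. \emph{ICLR}, 2024.
\bibitem{Gu} Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.
\bibitem{GYCF} Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
\bibitem{HW} D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Ann. Statist.}, 2021.
\bibitem{HS} H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.
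\bibitem{JS} J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.
\bibitem{Jof} A. Joffe. On a set of almost deterministic $k$-independent random variables. \emph{Ann. Probab.}, 1974.
\bibitem{KMI} M. Kato, K. Matsui and R. Inokuchi. Double debiased covariate shift adaptation robust to density-ratio estimation. arXiv:2310.16638, 2023.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LM} J. Lee and C. Ma. Learning bounds for doubly-robust covariate shift adaptation. arXiv:2511.11003, version of November 2025.
\bibitem{MPW} C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.}, 2023.
\bibitem{MMR} Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. \emph{COLT}, 2009.
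\bibitem{Shi} H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference}, 2000.
\bibitem{Tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd edition. Springer, 2021.
\bibitem{Wang} K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160, 2023.
\bibitem{YW} K. Yamamoto and M. J. Wainwright. TILT: target-induced loss tilting under covariate shift. arXiv:2605.14280, 2026.
\end{thebibliography}

\appendix

\section{Preliminary facts}

\begin{lemma}[Symmetrization and contraction; {\cite[Lemma 6.3, Theorem 4.12]{LT}}]\label{lem:sym}
If $\mu_k$ is the empirical measure of $k$ i.i.d.\ draws from $\mu$, then $\EE\sup_{h\in\mathcal A}|(\mu_k-\mu)h|\le2\cR_k^\mu(\mathcal A)$. If $V\subset\mathbb R^k$ is bounded and each $\phi_i$ is $L$-Lipschitz with $\phi_i(0)=0$, then
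\[
\EE\sup_{v\in V}\Big|\sum_i\sigma_i\phi_i(v_i)\Big|\le2L\,\EE\sup_{v\in V}\Big|\sum_i\sigma_iv_i\Big|.
\]
\end{lemma}

\begin{lemma}[Sudakov minoration for Bernoulli processes; {\cite[Section 6.4]{Tal}}]\label{lem:sud}
If $v_1,\dots,v_N\in[-B,B]^k$ have pairwise Euclidean distances at least $\alpha$, then
\[
\EE\max_{j\le N}\sum_i\sigma_iv_{j,i}\gtrsim\min\big\{\alpha\sqrt{\log N},\ \alpha^2/B\big\}.
\]
\end{lemma}

\begin{lemma}[Finite maxima]\label{lem:max}
If $\lambda>0$ and $\EE e^{\lambda U_j}\le1$ for $j=1,\dots,M$, then $\EE\max_jU_j\le\lambda^{-1}\log M$.
\end{lemma}

\begin{lemma}[Two-point bound]\label{lem:two}
Let two laws $\mu_+,\mu_-$ of the data have total variation distance at most $1/2$, and let $g_+,g_-$ lie in a Hilbert space. Every estimator $\hat g$ satisfies
$\frac12\sum_\pm\EE_{\mu_\pm}\|\hat g-g_\pm\|^2\ge\|g_+-g_-\|^2/8$.
\end{lemma}

Lemma~\ref{lem:max} follows from Jensen's inequality. Lemma~\ref{lem:two} follows by integrating $\sum_\pm\|\hat g-g_\pm\|^2\ge\|g_+-g_-\|^2/2$ against $\mu_+\wedge\mu_-$.

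\section{Proofs for Sections \ref{sec:main} and \ref{sec:dr}}

\subsection{Proof of Proposition \ref{prop:upper}}

Let $\cH=\{f-f':f,f'\in\cF\}$ and $\cH^2=\{h^2:h\in\cH\}$. By Lemma~\ref{lem:sym}, their Rademacher complexities are at most $2$ and $16$ times that of $\cF^*$. Put
\[
\xi=Y-f^*(X),\qquad g^*=\Pi f^*,\qquad
\delta=\sup_{f\in\cF}\|f-\Pi f\|_{\QQ_m},\qquad
\Delta=\sup_{h\in\cH}|(\QQ_m-\QQ)h^2|.
\]
Then $\EE\Delta\le32s$, and
\begin{equation}\label{eq:cover}
\|f-\Pi f\|_\QQ^2\le\delta^2+\Delta\qquad\text{for all }f\in\cF.
\end{equation}
The objects $\cG$, $\Pi$ and $g^*$ are independent of the source sample. We need two lemmas, which are proved in Appendix~\ref{app:aux}.

\begin{lemma}[Radius of the net]\label{lem:net}
We have $\EE\delta^2\lesssim s+ms^2/\ell$.
\end{lemma}

\begin{lemma}[Source deviations from target complexity]\label{lem:thin}
For every $\kappa>0$,
\[
\EE\sup_{h\in\cH}\big|(\PP_n-\PP)[(\rho^*\wedge\kappa)h^2]\big|\lesssim\min\{\kappa r,\ s+\kappa t\}.
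\]
\end{lemma}

\paragraph{Parts (i) and (ii).}
For any $h$ with $|h|\le2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:transfer}
\QQ h^2=\PP[\hr h^2]+\PP[(\rho^*-\hr)h^2]\le C\|h\|_\PP^2+2a\|h\|_\PP.
\end{equation}
This proves the bound for $\hf_0$. Since $f^*\in\cF$, we have $\|\hf_{\mathsf{proj}}-f^*\|_{\QQ_m}\le2\|\hf_0-f^*\|_{\QQ_m}$. Hence $\EE\,\cE(\hf_{\mathsf{proj}})\le4\cE(\hf_0)+\EE\Delta$.

For $h=\hf_{\mathsf{LS}}-f^*$, optimality gives $\PP_nh^2\le2\PP_n[\xi h]$, so $\PP h^2\le(\PP-\PP_n)h^2+2\PP_n[\xi h]$. The noise $\xi$ is conditionally centered and $|\xi|\le2$, so Lemma~\ref{lem:sym} gives $\EE\|h\|_\PP^2\lesssim r$. Now apply \eqref{eq:transfer} and Jensen's inequality.

\paragraph{Part (iii).}
Write $\hat g=\hf_{\mathsf{net}}$, $h=\hat g-g^*$ and $e=f^*-\hf_0$. For $g\in\cG$, let $W_g=\hr\,(Y-\hf_0)(g-g^*)$. Expanding $\widehat{\cR}_{\mathsf{DR}}(\hat g)\le\widehat{\cR}_{\mathsf{DR}}(g^*)$ gives
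\begin{align}
\QQ_m(\hat g-f^*)^2&\le\delta^2+2\PP_nW_{\hat g}-2\QQ_m[eh]\notag\\
&=\delta^2+2(\PP_n-\PP)W_{\hat g}+2\PP[(\hr-\rho^*)eh]-2(\QQ_m-\QQ)[eh].\label{eq:basic}
\end{align}
The third term is at most $4ab$. The last is at most $2\Delta'$, where $\Delta'=\sup_{h'\in\cH}|(\QQ_m-\QQ)[eh']|$. Lemma~\ref{lem:sym} gives $\EE\Delta'\lesssim s$.

For the second term, condition on the target sample. From $\hr=(\hr\wedge\rho^*)+(\hr-\rho^*)_+$ we get $\hr^2\le2C\rho^*+2(\hr-\rho^*)^2$. Therefore
\[
|W_g-\PP W_g|\le8C,\qquad v_g:=\operatorname{Var}_\PP(W_g)\le8C\|g-g^*\|_\QQ^2+32a^2.
\]
Let $\lambda=(128C+a\sqrt{n/\ell})^{-1}$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\PP\exp\{\lambda(W_g-\PP W_g)\}\le\exp(\lambda^2v_g)$. By Lemma~\ref{lem:max}, the variable $U=\max_{g\in\cG}\{(\PP_n-\PP)W_g-\lambda v_g\}$ satisfies
\[
\EE U\le\frac{2\ell}{n\lambda}\lesssim\frac{C\ell}{n}+a\sqrt{\frac\ell n}.
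\]
Moreover,
\[
2(\PP_n-\PP)W_{\hat g}\le2U+\tfrac18\|h\|_\QQ^2+64a\sqrt{\ell/n},
\]
and $\|h\|_\QQ^2\le2\cE(\hat g)+2(\delta^2+\Delta)$ by \eqref{eq:cover}. Substituting in \eqref{eq:basic} and using $\cE(\hat g)\le\QQ_m(\hat g-f^*)^2+\Delta$, we obtain
\[
\tfrac34\cE(\hat g)\le\tfrac54(\delta^2+\Delta)+2U+64a\sqrt{\ell/n}+4ab+2\Delta'.
\]
Taking expectations and applying Lemma~\ref{lem:net} proves (iii).

\paragraph{Part (iv).}
Let $B$ be the right-hand side of (iv), and let $\tau=C+\kappa$. Let $w^*=\rho^*\wedge\tau$, which we also view as a vector of weights on the source sample.

\emph{Step 1: $\EE J(w^*)\lesssim B$.} Since $0\le\hr\le\tau$, we have $|w^*-\hr|\le|\rho^*-\hr|$. Hence $\EE J_1(w^*)\le a^2/\kappa$.

The inequality $x-\kappa\le x^2/(4\kappa)$, applied to $x=\rho^*-C$ on $\{\rho^*>\tau\}$, gives $\rho^*-w^*\le(\rho^*-\hr)^2/(4\kappa)$. So for every $h\in\cH$,
\[
\QQ_mh^2\le\Delta+\PP[w^*h^2]+a^2/\kappa.
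\]
Condition on the target sample. For $g,g'\in\cG$, the variable $W=w^*(g-g')^2$ lies in $[0,4\tau]$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we get
\[
\EE\exp\Big\{\frac{n}{8\tau}(\PP W-2\PP_nW)\Big\}\le1.
\]
Lemma~\ref{lem:max}, applied to the $N^2$ pairs, yields $\EE J_2(w^*)\le\EE\Delta+a^2/\kappa+32\tau\ell/n$.

Finally, $w^*\wedge\kappa=\rho^*\wedge\kappa\le\rho^*$. By \eqref{eq:cover},
\[
J_3(w^*)\le\delta^2+\Delta+\sup_{h\in\cH}\big|(\PP_n-\PP)[(\rho^*\wedge\kappa)h^2]\big|.
\]
Lemmas \ref{lem:net} and \ref{lem:thin} complete the step. Since $0\le J_i(\hat w)\le J(\hat w)\le J(w^*)$, we also have $\EE J_i(\hat w)\lesssim B$ for $i=1,2,3$.

\emph{Step 2: the weighted approximation error.} Let $u=f^*-g^*$. For any numbers $w,w'\ge0$,
\begin{equation}\label{eq:point}
w\le(w\wedge\kappa)+w'+\frac{(w-w')^2}{4\kappa}.
\end{equation}
This is clear if $w\le\kappa$, and otherwise it follows from $w-w'\le\kappa+(w-w')^2/(4\kappa)$. Apply it with $(w,w')=(\hat w_i,w_i^*)$ and use $u^2\le4$ to get
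\[
\PP_n[\hat wu^2]\le J_3(\hat w)+\PP_n[w^*u^2]+2J_1(\hat w)+2J_1(w^*).
\]
The function $u$ is independent of the source sample, so $\EE\,\PP_n[w^*u^2]\le\EE\,\QQ u^2\le\EE(\delta^2+\Delta)$. Thus $\EE\,\PP_n[\hat wu^2]\lesssim B$.

\emph{Step 3: least squares on the net.} Let $h=\hf_{\mathsf{bal}}-g^*$. Optimality gives $\PP_n[\hat wh^2]\le2\PP_n[\hat w(u+\xi)h]$. Since $2uh\le h^2/2+2u^2$, it follows that
\[
\PP_n[\hat wh^2]\le8\PP_n[\hat wu^2]+\max_{g\in\cG}U_g,
\qquad U_g=\PP_n\big[8\hat w\xi(g-g^*)-\hat w(g-g^*)^2\big].
\]
Condition on all source and target covariates. Then $\hat w$ and $\cG$ are fixed, and the $\xi_i$ are independent, centered, and lie in intervals of length $2$. Hoeffding's lemma and $\hat w_i\le\tau$ give $\EE\exp\{nU_g/(32\tau)\}\le1$. Hence $\EE\max_gU_g\le64\tau\ell/n$, and $\EE\,\PP_n[\hat wh^2]\lesssim B$. To finish, note that
\[
\cE(\hf_{\mathsf{bal}})\le\Delta+2\delta^2+2\QQ_mh^2\le\Delta+2\delta^2+2J_2(\hat w)+4\PP_n[\hat wh^2].
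\]

If $\kappa\ge C$ and $J_1$ is omitted, then $\hat w\le2(\hat w\wedge\kappa)$. Step~2 is then replaced by $\PP_n[\hat wu^2]\le2J_3(\hat w)$, and the rest is unchanged. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\paragraph{Conventions.}
Every construction has $\XX=A\cup\{o\}$, and all functions in $\cF$ vanish at $o$. We write $S=\PP_X(A)\le1/2$ and $T=\QQ_X(A)$, and set
\[
\hr(o)=\rho^*(o)=\frac{1-T}{1-S}\le2\le C.
\]
The law of $Y$ given $X$ is the same in both domains. Unless stated otherwise, $\hf_0\equiv0$. If the functions in $\cF$ are bounded by $\gamma$, then
\begin{equation}\label{eq:crude}
\|\hf_0-f^*\|_\PP\le\gamma\sqrt S,\qquad\cR_n^{\PP_X}(\cF^*)\le2\gamma S,\qquad\cR_m^{\QQ_X}(\cF^*)\le2\gamma T.
\end{equation}
Also, the complexity of $\cF^*$ is at most twice that of $\cF$. The bounds $L_1,L_2,L_3$ vanish when $b=0$, so we assume $b>0$ in proving them.

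\paragraph{The bounds $L_1$ and $L_2$.}
Let $A=\{1,\dots,d\}$, with both marginals uniform on $A$. Let $\cF$ consist of the functions $f_v(j)=\gamma v_j$ for $v\in\{\pm1\}^d$, where $\gamma\le1/2$. Let $Y\in\{\pm1\}$ have conditional mean $f_v(X)$.

If $v$ and $v'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the data is
\[
\frac{nS}{d}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4nS\gamma^2}{d}.
\]
When $d\ge8nS\gamma^2$, Pinsker's inequality bounds their total variation distance by $1/2$. Averaging over $v$ and applying Lemma~\ref{lem:two} to each coordinate shows that every estimator has worst-case risk at least $\gamma^2T/2$. It remains to choose parameters that meet the budgets.

For $L_1$, take
\[
\gamma=\tfrac12,\qquad d=n,\qquad S=\beta^2/2,\qquad T=\min\{s,\ CS+a\sqrt S\},
\]
and $\hr=\min\{C,T/S\}$ on $A$. Then $\|\hr-\rho^*\|_\PP=(T/S-C)_+\sqrt S\le a$. The other budgets follow from \eqref{eq:crude}, and $T\ge L_1/2$.

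For $L_2$, take
\[
\gamma^2=L_2/16,\qquad S=1/C,\qquad T=1,\qquad d=\lceil8n\gamma^2/C\rceil,
\]
and $\hr=\rho^*=C$ on $A$. The squared error of $\hf_0$ is $\gamma^2/C\le\beta^2$. We have $\EE|\sum_i\sigma_i\one\{X_i=j\}|\le\sqrt{nS/d}$ for each $j$, and similarly for the target sample. Since $\sqrt d\le1+3\gamma\sqrt{n/C}$ and $\gamma\le1/4$,
\begin{align*}
\cR_n^{\PP_X}(\cF^*)&\le2\gamma\sqrt{\frac{d}{Cn}}\le\frac1{2\sqrt n}+\frac{6\gamma^2}{C}\le\frac r2+\frac{3\beta^2}{8}\le r,\\
\cR_m^{\QQ_X}(\cF^*)&\le2\gamma\sqrt{\frac dm}\le\frac1{2\sqrt m}+6\gamma^2\sqrt{\frac n{Cm}}\le\frac s2+\frac{3s}8\le s.
\end{align*}
The resulting lower bound is $L_2/32$.

\paragraph{The bound $L_3$.}
Set
\begin{equation}\label{eq:par}
\gamma=\tfrac1{30},\qquad S=\bb^2/2,\qquad k=2\lceil ms\rceil+2.
\end{equation}
Since $ms\ge1$, we have $2ms+2\le k\le6ms$. Also $nS\le nt/2=ms/2$. Let $\KK$ be a finite field whose size $q$ is a power of $2$, large enough in terms of $n$ and $m$. If $p$ is a uniformly random polynomial over $\KK$ of degree less than $k$, then by interpolation its values at any $k$ distinct points are independent and uniform.

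Let $A=\KK^2$, and let $\Gamma_p\subset A$ be the graph of $p$. The class $\cF$ consists of
\[
f_{\theta,p}=\gamma\theta\,(\one_A-2\cdot\one_{\Gamma_p}),\qquad\theta\in\{\pm1\},\quad\deg p<k.
\]
Under the hypothesis $(\theta,p)$, let $Y=f_{\theta,p}(X)$ and
\[
\PP_X=\tfrac S2\,\mathsf{Unif}(A)+\tfrac S2\,\mathsf{Unif}(\Gamma_p)+(1-S)\delta_o,\qquad
\QQ_X=T\,\mathsf{Unif}(A)+(1-T)\delta_o.
\]
For now $T\in[0,1]$ is arbitrary.

\emph{Step 1: the budgets $b$, $r$ and $s$.} The first two follow from \eqref{eq:crude}. A given graph contains $k+1$ given target observations with probability at most $q^{-(k+1)}$, and there are $q^k$ graphs. So, except with probability $2^m/q$, no graph contains more than $k$ target observations. For large $q$ this gives
\[
\cR_m^{\QQ_X}(\cF^*)\le2\gamma\Big(\frac1{\sqrt m}+\frac{2k}m+\frac{2^{m+1}}q\Big)\le28\gamma s\le s.
\]

\emph{Step 2: the sign $\theta$ is hidden.} Draw $p$ uniformly. Call a source observation \emph{uniform} or \emph{planted} if it comes from the first or second component of $\PP_X$, respectively. Consider an ideal experiment in which observations of both types have independent uniform covariates on $A$, with label $\gamma\theta$ for the uniform type and $-\gamma\theta$ for the planted type. The two types are equally likely and are not observed. Hence the law of the ideal sample does not depend on $\theta$.

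Condition on the types, and on the first coordinates of the planted observations. If there are at most $k$ of these coordinates and they are distinct, then the values of $p$ at them are independent and uniform. The real and ideal samples can therefore be coupled to agree unless one of the following happens:
\begin{itemize}
\item more than $k$ observations are planted;
\item two planted observations have the same first coordinate;
\item a uniform observation falls on $\Gamma_p$.
\end{itemize}
The total probability of these events is at most
\[
\frac{nS}{2k}+\frac{n^2}q+\frac nq\le\frac18+\frac{2n^2}{q}\le\frac14.
\]
The target sample has the same law under all hypotheses. So, after averaging over $p$, the laws of the data for $\theta=1$ and $\theta=-1$ are within total variation distance $1/2$.

\emph{Step 3: the risk.} Let $g_\theta=\gamma\theta\one_A$. Then $\|g_1-g_{-1}\|_\QQ^2=4\gamma^2T$ and $\|f_{\theta,p}-g_\theta\|_\QQ^2=4\gamma^2T/q$, so
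\[
\|\hf-f_{\theta,p}\|_\QQ^2\ge\tfrac12\|\hf-g_\theta\|_\QQ^2-4\gamma^2T/q.
\]
By Lemma~\ref{lem:two}, for $q\ge32$ every estimator satisfies
\begin{equation}\label{eq:poly}
\max_{\theta,p}\EE\,\cE(\hf)\ge\gamma^2T/8.
\end{equation}

\emph{Step 4: the budget $a$.} On $A$ we have $\rho^*\le2T/S$. Take $\hr=0$ on $A$, which does not depend on $(\theta,p)$, and take $T=\min\{1,a\bb/2\}$. Then
\[
\|\hr-\rho^*\|_\PP^2=\QQ[\rho^*\one_A]\le2T^2/S\le a^2.
\]
Thus \eqref{eq:poly} gives $\MM\gtrsim L_3$.

\paragraph{Proper estimators.}
Let $d=2(n+m)$ and $A=\{1,\dots,d\}\times\{\pm1\}$. For $v\in\{\pm1\}^d$, let $f_v(j,z)=\frac12\one\{z\ne v_j\}$, and let $\cF=\{f_v\}$. Under the hypothesis $v$, the parts of both marginals on $A$ are uniform on $\{(j,v_j):j\le d\}$, and $Y=f_v(X)=0$. Thus $\hf_0\equiv0$ has error zero. Take $S=r/2$, $T=\min\{s,CS+a\sqrt S\}$ and $\hr=\min\{C,T/S\}$ on $A$. The budgets $a$, $r$ and $s$ are verified as for $L_1$.

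A proper estimator $f_{\hat v}$ has excess risk $\frac{T}{4d}\,\#\{j:\hat v_j\ne v_j\}$. Draw $v$ uniformly. At least $d/2$ indices $j$ appear in neither sample, and for each of them $v_j$ is uniform given the data. The expected risk is therefore at least $T/16\gtrsim\min\{s,Cr+a\sqrt r\}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Upper bounds.}
Any fixed element of $\cF$ has risk at most $4$. The second entry of $\Psi$ is attained by $\hf_0$ if $b^2\le r$, and by $\hf_{\mathsf{LS}}$ otherwise.

For the third entry we may assume $D\le1$. Let $\ell=\min\{ms,\ nD/C\}$. Since $nD/C=ms^2/D$ and $ms^2\ge1$, we have
\[
\ell\ge1,\qquad ms^2/\ell=\max\{s,D\},\qquad C\ell/n\le D,\qquad\ell/n\le t.
\]
If $\ell/n>\beta^2$, then $\bb=\beta$ and $C\beta^2<D$. The second entry of $\Psi$ is then smaller than the third, and there is nothing to prove. Otherwise $\ell/n\le\bb^2$, and there are two cases.
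\begin{itemize}
\item If $\bb=b$ or $a=0$, Proposition~\ref{prop:upper}(iii) gives the bound $s+D+a\bb$.
\item Otherwise $\bb^2=\min\{r,t\}$, and Proposition~\ref{prop:upper}(iv) with $\kappa=a/\bb$ gives the same bound.
\end{itemize}
Hence $\MM\lesssim\Psi$. The only estimator used here that may be improper is $\hf_0$. Replacing it by $\hf_{\mathsf{proj}}$ gives $\MM_{\mathsf{prop}}\lesssim\Psi+s$, while $\hf_{\mathsf{LS}}$ gives $\MM_{\mathsf{prop}}\lesssim Cr+a\sqrt r$. Together these imply the stated upper bound on $\MM_{\mathsf{prop}}$.

\paragraph{Lower bounds.}
By Proposition~\ref{prop:lower} and $\MM_{\mathsf{prop}}\ge\MM$, it suffices to show that $\Psi\le2L_1+L_2+L_3$. This is clear if $L_1=C\beta^2+a\beta$, if $L_2=1$, or if $L_3=1$. So suppose that $L_1=s$, $L_2=\min\{C\beta^2,D\}$ and $L_3=a\bb$.
\begin{itemize}
\item If $L_2=D$, the third entry of $\Psi$ equals $L_1+L_2+L_3$.
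\item If $L_2=C\beta^2$ and $\beta\le\sqrt t$, the second entry equals $L_2+L_3$.
\item If $L_2=C\beta^2$ and $\beta>\sqrt t$, then $D=\sqrt{s\cdot Ct}\le s+C\beta^2$. The third entry is then at most $2L_1+L_2+L_3$. \qed
\end{itemize}

\subsection{Proof of Theorem \ref{thm:value}}\label{app:value}

\paragraph{Without the regression pilot.}
The hidden pilot may equal $f^*$, so the budget $b$ places no restriction on $(\PP,\QQ)$. The problem is then the same as the one with $\hf_0\equiv0$ and $b=1$. The upper bound of Theorem~\ref{thm:main} applies to that problem. So does the lower bound, because the constructions for $L_1,L_2,L_3$ all use $\hf_0\equiv0$.

\paragraph{Without the density ratio pilot.}
Neither $\hf_0$ nor $\hf_{\mathsf{LS}}$ uses $\hr$. The same is true of $\hf_{\mathsf{bal}}$ with $J_1$ omitted, $\ell=ms$ and $\kappa=C+a/\sqrt t$. Proposition~\ref{prop:upper} therefore gives
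\begin{equation}\label{eq:norho}
\MM_{-\rho}\lesssim\min\big\{1,\ C\beta^2+a\beta,\ s+Ct+a\sqrt t\big\}.
\end{equation}
The right-hand side is at most $\Psi+\min\{1,C\bb^2\}$. This is clear if $C\bb^2\ge1$, or if $\Psi$ equals one of its first two entries. Otherwise $\Psi\ge s+a\bb$, and we use the second entry of \eqref{eq:norho} when $\bb=\beta$ and the third when $\bb=\sqrt t$.

For the lower bound, $\MM_{-\rho}\ge\MM\gtrsim\Psi$. Next, use the construction for $L_3$ with $T=\min\{1,CS/2\}$. Then $\rho^*\le C$, so the hidden pilot may be $\rho^*$ itself. Steps 1--3 hold for every $T$, and \eqref{eq:poly} gives $\MM_{-\rho}\gtrsim\min\{1,C\bb^2\}$.

\paragraph{Without the target sample.}
If $\beta\le\sqrt t$, the comparison above uses only the first two entries of \eqref{eq:norho}. These are attained without target data, which proves the upper bound. Since $\MM_{-Z}\ge\MM$, it remains to prove $\MM_{-Z}\gtrsim\min\{1,C\bb^2\}$.

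Keep the parameters \eqref{eq:par} and the field $\KK$. Fix a subset $V\subset\KK$ of size $q/2$, a bijection $u\mapsto u'$ from $V$ to $\KK\setminus V$, and a function $\chi:\KK\to\{\pm1\}$ that takes each value $q/2$ times. Let $A=V\times\KK$, and let $\cF$ consist of
\[
f_p(u,y)=\gamma\,\chi(p(u'))\,\one\{y=p(u)\},\qquad\deg p<k.
\]
Under the hypothesis $p$, the parts of both marginals on $A$ are uniform on $\{(u,p(u)):u\in V\}$, and $Y=f_p(X)$. Take $T=\min\{1,CS\}$ and $\hr=T/S$ on $A$. This pilot has error zero under every $p$. The budgets $b$ and $r$ follow from \eqref{eq:crude}.

For $\tilde p\ne p$, the function $f_{\tilde p}$ is nonzero at fewer than $k$ points of the support. The target observations in $A$ are distinct except with probability $m^2/q$. Hence, for large $q$,
\[
\cR_m^{\QQ_X}(\cF^*)\le2\gamma\Big(\frac1{\sqrt m}+\frac km+\frac{m^2}q\Big)\le16\gamma s\le s.
\]

Draw $p$ uniformly. Condition on which source observations lie in $A$ and on their first coordinates; these are independent of $p$. By Markov's inequality, with probability at least $1/2$ there are at most $ms$ such observations. The source sample is then a function of the values of $p$ at no more than $2ms\le k-2$ points. For each unobserved $u\in V$, the pair $(p(u),p(u'))$ is consequently uniform on $\KK^2$ and independent of the sample. It follows that, conditionally,
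\[
\EE\big\{\hf(u,p(u))-\gamma\chi(p(u'))\big\}^2\ge\gamma^2.
\]
For $q\ge4n$, at least half of $V$ is unobserved. The expected risk is therefore at least $\gamma^2T/4\gtrsim\min\{1,C\bb^2\}$. \qed

\subsection{Proof of Proposition \ref{prop:dr}}\label{app:dr}

The upper bound follows from \eqref{eq:LM} and $\cE\le4$. For the lower bound we use the conventions of Appendix~\ref{app:lower}.

\paragraph{The term $Cr$.}
Let $A=[0,1]$, with both marginals uniform on $A$. Take $S=r/2$ and $T=\min\{1,CS\}$. Let $Y$ be a uniform sign independent of $X$, so that $f^*=\hf_0=0$, and let $\hr=\rho^*$. With $\gamma=1/30$ and $k=\lceil12nr\rceil\le13nr$, put
\[
\cF=\{0\}\cup\{\gamma(\one_A-2\cdot\one_E):E\subset A,\ |E|\le k\}.
\]
Sample points in $A$ are almost surely distinct. Both complexities are therefore at most $\gamma(n^{-1/2}+2k/n)\le r$.

Let $K$ be the number of source points in $A$. Since $nS\ge1/2$, we have $\EE K^2\le3(nS)^2$. The Paley--Zygmund inequality then gives $\Pr(K\ge nS/2)\ge1/12$, and Markov's inequality gives $\Pr(K>k)\le1/24$. Independently, $\QQ_m(A)\le2T$ with probability at least $1/2$. So with probability at least $1/48$, we have both $nS/2\le K\le k$ and $\QQ_m(A)\le2T$.

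On this event, let $f\in\cF$ correspond to $E=\{X_i\in A:Y_i=-1\}$. Then
\[
\widehat{\cR}_{\mathsf{DR}}(f)=\gamma^2\QQ_m(A)-\frac{2\gamma TK}{nS}\le2\gamma^2T-\gamma T<0=\widehat{\cR}_{\mathsf{DR}}(0).
\]
Hence $\hf_{\mathsf{DR}}\ne0$. Every nonzero member of $\cF$ has excess risk $\gamma^2T\gtrsim\min\{1,Cr\}$.

\paragraph{The term $ab$.}
We may assume $ab>0$. Let $A$ be a single point, $\cF=\{0,\one_A\}$ and $Y\equiv0$. Take $S=b^2/2$, $T=\min\{1,a\sqrt S\}$, $\hf_0=\one_A$, and $\hr=0$ on $A$. The pilot errors are $T/\sqrt S\le a$ and $\sqrt S\le b$, and both complexities are at most $n^{-1/2}$.

The source term in \eqref{eq:dr} vanishes, so $\hf_{\mathsf{DR}}=\one_A$ whenever a target observation lies in $A$. If $T\ge1/n$, this has probability at least $1/2$, and the expected risk is at least $T/2\gtrsim\min\{1,ab\}$. If $T<1/n$, then $\min\{1,ab\}\lesssim r$, and the first example suffices. \qed

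\section{Proofs of auxiliary lemmas for Proposition \ref{prop:upper}}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:net}}

Let $\hat R=\EE_\sigma\sup_{h\in\cF^*}|m^{-1}\sum_j\sigma_jh(Z_j)|$, so that $\EE\hat R\le s$. Changing one $Z_j$ changes $\hat R$ by at most $4/m$. The Efron--Stein inequality gives $\operatorname{Var}(\hat R)\lesssim1/m\le s^2$, and hence $\EE\hat R^2\lesssim s^2$.

The covering radius does not increase during the greedy construction. So if $\delta>0$, the functions $g_1,\dots,g_N$ are $\delta/2$-separated in $\|\cdot\|_{\QQ_m}$. Apply Lemma~\ref{lem:sud} to the vectors $((g_i-f^*)(Z_j))_{j\le m}$, with $\alpha=\sqrt m\,\delta/2$ and $B=2$. This gives
\[
m\hat R\gtrsim\min\{\delta\sqrt{m\ell},\ m\delta^2\}.
\]
Thus $\delta^2\lesssim\hat R+m\hat R^2/\ell$, and the claim follows on taking expectations. \qed

\subsection{Proof of Lemma \ref{lem:thin}}

Let $v=\rho^*\wedge\kappa$, and note that $\PP v>0$. The bound $\kappa r$ follows directly from Lemma~\ref{lem:sym}.

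For the other bound, mark each $X_i$ independently with probability $v(X_i)/\kappa$, and let $\eta_i$ indicate the mark. By symmetrization and Jensen's inequality,
\begin{equation}\label{eq:mark}
\EE\sup_{\phi\in\cH^2}|(\PP_n-\PP)[v\phi]|\le\frac{2\kappa}n\,\EE\sup_{\phi\in\cH^2}\Big|\sum_{i=1}^n\sigma_i\eta_i\phi(X_i)\Big|.
\end{equation}
The number $K$ of marked points is binomial with mean $n\PP v/\kappa$. Given $K$, the marked points are i.i.d.\ with density $v/\PP v$ with respect to $\PP_X$.

We generate such points from the target law. Let $Z_1',Z_2',\dots$ be i.i.d.\ from $\QQ_X$ and independent of $K$. Accept $Z_j'$ with probability $v(Z_j')/\rho^*(Z_j')$, and let $\zeta_j$ indicate acceptance. Each point is accepted with probability $\PP v$, and the accepted points have density $v/\PP v$. Let $M$ be the index of the $K$-th acceptance, with $M=0$ if $K=0$. Then $\EE M=n/\kappa$, and the expectation on the right of \eqref{eq:mark} equals
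\[
\EE\sup_{\phi\in\cH^2}\Big|\sum_{j\le M}\sigma_j\zeta_j\phi(Z_j')\Big|.
\]

Split the indices into blocks $\{im+1,\dots,(i+1)m\}$ for $i\ge0$. Block $i$ contributes only if $M>im$. This event is determined by $K$ and the earlier blocks, so it is independent of block $i$. Conditionally on everything except the signs, restoring the omitted terms of a block can only increase its expected supremum, by Jensen's inequality. The last display is therefore at most
\[
\sum_{i\ge0}\Pr(M>im)\cdot m\,\cR_m^{\QQ_X}(\cH^2)\le\Big(1+\frac{n}{\kappa m}\Big)\cdot16ms.
\]
Multiplying by $2\kappa/n$ gives $32(\kappa t+s)$, as required. \qed

\end{document}
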